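# Affine Identifiability of Charge State, Crossover and Voltage Law in Analytic Lumped Flow Battery Models, and Its Failure at Integer Volume Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the voltage of a redox flow battery reveals when neither the crossover mechanism nor the voltage law is known. The model is the isothermal two-compartment one, with synchronised pumps and finitely many species. The production rates and the voltage are arbitrary analytic functions of the cell composition and the current, and conserved or voltage-silent linear combinations of species are eliminated. Let $\kappa$ be the ratio of reservoir volume to cell volume. If $\kappa$ is not an integer, one noise-free record under a suitably irregular input, even at open circuit, determines the number of species, both functions and the initial overall composition, up to an affine change of coordinates. The whole state trajectory is also determined if the battery starts well mixed, if the voltage depends on every direction of composition, or if $\kappa$ is not an algebraic integer. For every positive integer $\kappa$, this identifiability statement is false. At non-integer ratios, and for compact finite-dimensional model classes without affine redundancy, the result yields an observer whose error is at most proportional to the measurement noise.

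## I. Introduction

Crossover of active species through the separator discharges a redox flow battery (RFB) and unbalances its electrolytes. It is rarely measured during operation, so it has to be inferred, with the charge state, from voltages, current and flow rate. Kalman filters [3] and sliding-mode observers [4] have been built on prescribed concentration models. For disproportionation batteries (DRFBs), Ascencio, Smith, Howey and Monroe [1], [2] treat the crossover flux as an unknown function and obtain convergence to a residual set. Their model has one species and relies on inverting a known voltage law. They also report that this law fits poorly near the extremes of charge.

A more basic question underlies these designs. If the crossover law, the voltage law and even the number of species are unknown, do the data determine any of them? General realization theory gives uniqueness of minimal analytic models only up to a diffeomorphism [5], which need not preserve the meaning of an inventory or a flux. Stronger conclusions can be obtained for given parametric families [6], and hold for recurrent networks with a common scalar nonlinearity [7]. The closest recent work is by Loman, Browning and Baker, who study unknown functions in the dynamics [8] or in the observation map [9]. They obtain general obstructions, general results for scalar or fully observed systems, and model-by-model results through differential algebra.

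This paper answers the question for analytic two-compartment models of every dimension, with both functions unknown and no genericity assumption. The only known structure is the exchange of liquid between reservoir and cell. For models that are reduced (Definition 2) and inputs that are exciting (Condition 1), the results are as follows.

- If the volume ratio $\kappa$ is not an integer, one voltage record determines the model up to an **affine** map. Under Condition 2 it also determines the state trajectory (Theorem 1).
- If $\kappa$ is a positive integer, there are inequivalent models that no input distinguishes (Theorem 2).
- Under the hypotheses of Theorem 1 and Condition 2, finitely many noisy samples give a linear error bound on compact parametric classes without affine redundancy (Theorem 3).

The proofs use the elementary differentials of Butcher [10], whose link with affine geometry is known [11]. The model reduction follows Kalman's decomposition and its analogue for tree series [12]. That one input can replace all experiments is known for generic smooth inputs [13], [14], and Lemma 1 is a direct version of that principle. The new step is that Lie brackets of the pump and reaction fields act on elementary differentials through the rooted-tree walk of Anantharam and Tsoucas [15]. Its spectrum, found by Athanasiadis [16] (see also [17]), consists of integers, which explains the exceptional ratios.

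### A. Notation

Analytic means real-analytic, and $\mathbb N=\{1,2,\dots\}$. The $k$-th derivative $D^kf$ is regarded as a symmetric multilinear map. Vector fields are identified with derivations. A hat on an argument means that it is omitted.

## II. Modeling Multi-Species RFBs

### A. Isothermal Lumped Parameter Model

Let $x,c\in\mathbb R^n$ list the concentrations in the reservoirs and in the cell, for both sides together. Both sides have reservoir volume $V_r$, cell liquid volume $V_c$ and flow rate $Q(t)$. The mass balances are
$$V_r\dot x=Q(c-x),\qquad V_c\dot c=Q(x-c)+J(c,I),$$
where $I(t)$ is the current and $J$ collects crossover and all reactions in the cell. Put
$$m=\frac{V_cc+V_rx}{V_c+V_r},\qquad \kappa=\frac{V_r}{V_c},\qquad q=\frac Q{V_c}+\frac Q{V_r},\qquad f=\frac J{V_c+V_r}.$$
The overall composition $m$, the cell composition $c$ and the voltage $y$ then satisfy
$$\dot m=f(c,I),\qquad \dot c=q\,(m-c)+(1+\kappa)f(c,I),\qquad y=h(c,I).\tag{1}$$
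Throughout, $\kappa>0$ is fixed, and the current range $\mathcal I$ is a single value or an open interval.

**Definition 1.** A *battery* consists of an open convex set $\Omega\subset\mathbb R^n$ with $n\ge0$, analytic maps $f:\Omega\times\mathcal I\to\mathbb R^n$ and $h:\Omega\times\mathcal I\to\mathbb R$, and initial values $m_0,c_0\in\Omega$. It is *well mixed* if $c_0=m_0$.

Solutions are assumed to stay in $\Omega\times\Omega$ on the observation interval $[0,T]$, $T>0$. Write $f_u=f(\cdot,u)$ and $h_u=h(\cdot,u)$. With $d=c-m$ and $z=(m,d)$, model (1) reads $\dot z=F_I-qE$, where
$$E=d\cdot\partial_d,\qquad F_u=f_u(m+d)\cdot(\partial_m+\kappa\,\partial_d).\tag{2}$$
A *word* is a finite composition of the operators $E$ and $F_u$, $u\in\mathcal I$, and may be empty. Words act on $h_u=h_u(m+d)$.

### B. Reduced Models and Affine Equivalence

A *tree* is a finite rooted tree carrying a value from $\mathcal I$ at each vertex. The tree whose root carries $u$ and has branches $\tau_1,\dots,\tau_k$ is written $\tau=[\tau_1,\dots,\tau_k]_u$, and $|\tau|$ is its number of vertices. Its elementary differentials are
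$$f_\tau=D^kf_u(f_{\tau_1},\dots,f_{\tau_k}),\qquad h_\tau=D^kh_u(f_{\tau_1},\dots,f_{\tau_k}).$$
Let $V$ be the span of all the vectors $f_\tau(m_0)$.

**Property 1.** $V$ is the smallest subspace such that every $f_u$ maps $(m_0+V)\cap\Omega$ into $V$.

Indeed, $D^kf_u(m_0)$ maps $V^k$ into $V$, and $f_u$ is analytic on the convex set $(m_0+V)\cap\Omega$. Conversely, any subspace with this property contains every $f_\tau(m_0)$, by induction on $|\tau|$.

**Definition 2.** A subspace $N$ is *silent* if $Dh_u(c)N=0$ and $Df_u(c)N\subset N$ for all $c,u$. A battery is *reduced* if $V=\mathbb R^n$ and its only silent subspace is $\{0\}$.

Any battery with $c_0-m_0\in V$, in particular any well-mixed one, can be reduced without changing its voltage. First restrict it to $m_0+V$, which eliminates the linear conservation laws. Then take the quotient by the largest silent subspace. The functions descend to this quotient because $\Omega$ is convex. Species that affect the voltage only through other species are retained.

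**Definition 3.** Two batteries are *affinely equivalent* if there is an affine bijection $\Phi(c)=Lc+b$ with $\Phi(m_0)=\tilde m_0$ and
$$\tilde f_u\circ\Phi=Lf_u,\qquad \tilde h_u\circ\Phi=h_u\qquad\text{on }\Omega\cap\Phi^{-1}(\tilde\Omega),\ \text{for all }u\in\mathcal I.\tag{3}$$

If also $\Phi(c_0)=\tilde c_0$, uniqueness of solutions shows that $\Phi$ maps one trajectory to the other. The voltages then agree for all inputs, so this ambiguity is unavoidable.

### C. Inputs and Initial States

**Condition 1.** The input is *exciting*, meaning that one of the following holds.

- (E1) $\mathcal I$ is a single value, and $q$ is continuous and not analytic on any subinterval.
- (E2) $\mathcal I$ is an interval, $q$ is $C^\infty$ and not analytic on any subinterval, and $I$ is continuous and not $C^1$ on any subinterval.

Self-discharge is case (E1) with $\mathcal I=\{0\}$. Exciting inputs exist arbitrarily close to any constant operating point.

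**Condition 2.** At least one of the following holds for all the batteries being compared.

- (S1) They are well mixed.
- (S2) No $v\ne0$ satisfies $Dh_u(c)v=0$ for all $c,u$.
- (S3) $\kappa$ is not an algebraic integer. This includes every non-integer rational.

## III. Identifiability Analysis

Two batteries run side by side form one battery, with output $h-\tilde h$. It therefore suffices to understand batteries whose voltage vanishes.

### A. From One Record to Lie Derivatives

**Lemma 1.** If $y\equiv0$ under an exciting input, then $(Wh_u)(m_0,s\,d_0)=0$ for all words $W$, all $u\in\mathcal I$ and all $s\in[0,1]$, where $d_0=c_0-m_0$.

*Proof.* Let $\mathcal Z$ be the space of analytic functions of $z$ that vanish along the trajectory. It will be shown to contain every $h_u$ and to be invariant under $E$ and every $F_u$.

Under (E1), $h_u\in\mathcal Z$ by hypothesis. For $\varphi\in\mathcal Z$, the function $F_u\varphi-qE\varphi$ vanishes along the trajectory. Suppose that $E\varphi\ne0$ on a time interval. There $q=\psi(z)$ with $\psi=F_u\varphi/E\varphi$, so $z$ solves an analytic differential equation and $q$ is analytic. This is excluded, so $E\varphi\in\mathcal Z$, and hence $F_u\varphi\in\mathcal Z$.

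Under (E2), the following fact is used.

> $(*)$ If $\chi$ is analytic, $g$ is $C^1$, and $\chi(z(t),I(t))=g(t)$ on a time interval, then $\chi(z(t),u)=g(t)$ there for all $u\in\mathcal I$.

To see this, note that $z$ is $C^1$. If $\partial_u\chi(z(t),I(t))$ were nonzero somewhere, the implicit function theorem would make $I$ locally $C^1$. Repeating the argument with $g=0$ shows that all $u$-derivatives of $\chi$ vanish at $(z(t),I(t))$, which proves $(*)$.

By $(*)$, $h_u\in\mathcal Z$, and for $\varphi\in\mathcal Z$ one has $F_u\varphi=qE\varphi$ along the trajectory for every $u$. Suppose that $E\varphi\neq0$ on a time interval. Fix $u$, define $\psi$ as above, and put $X=F_u-\psi E$. Differentiating repeatedly and applying $(*)$ gives $q^{(k)}(t)=(X^k\psi)(z(t))$ for all $k$. The Cauchy estimates for the flow of $X$ give $|X^k\psi|\le C^{k+1}k!$ on compact sets. Thus $q$ is analytic on that interval, which is again excluded.

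In both cases $(E^jWh_u)(m_0,d_0)=0$ for all $j\ge 0$. The function $s\mapsto(Wh_u)(m_0,sd_0)$ is analytic near $[0,1]$, and $E$ acts on it as $s\,\partial_s$. All its derivatives vanish at $s=1$, so it vanishes identically. ∎

For analytic germs at $(m_0,0)$, define
$$\ell_*\varphi=\varphi(m_0,0),\qquad \ell_\delta\varphi=\delta\cdot\partial_d\varphi(m_0,0)\quad(\delta\in\mathbb R^n).$$
Let $\ell$ be any one of these functionals. Let $\mathcal S$ be the space of germs $\varphi$ with $\ell(W\varphi)=0$ for all words $W$. Let $\mathfrak g$ be the Lie algebra of analytic vector field germs that map $\mathcal S$ into itself. It contains $E$ and all $F_u$.

Write $\varphi_k$ for the part of $\varphi$ that is homogeneous of degree $k$ in $d$. For a vector field $Y$, write $Y_k$ for the part that raises this degree by $k\ge-1$. Fields of degree $-1$ have the form $X_a=a(m)\cdot\partial_d$, and they commute with each other.

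**Lemma 2.** If $\varphi\in\mathcal S$, then $\varphi_k\in\mathcal S$. If $Y\in\mathfrak g$, then $Y_k\in\mathfrak g$.

*Proof.* If $W$ has length $r$, then $\ell W$ annihilates every germ that is $O(|d|^{r+2})$. Choose a polynomial $p$ that equals $1$ at $k$ and $0$ at the other integers from $0$ to $r+1$. Then $p(E)\varphi-\varphi_k=O(|d|^{r+2})$, so $\ell W\varphi_k=\ell Wp(E)\varphi=0$.

Next, $Y_k\varphi_j=(Y\varphi_j)_{j+k}$ lies in $\mathcal S$ for $\varphi\in\mathcal S$. Hence $\ell WY_k\varphi=\sum_{j\le r+2}\ell WY_k\varphi_j=0$. ∎

### B. Lie Brackets and the Rooted-Tree Walk

For a field $Y=Y^m\cdot\partial_m+Y^d\cdot\partial_d$,
$$[X_a,Y]=(\partial_dY^m\,a)\cdot\partial_m+(\partial_dY^d\,a-Da\,Y^m)\cdot\partial_d.$$
Iterating this formula gives
$$
\begin{aligned}
[X_{a_1},[\dots,[X_{a_k},F_u]]]={}&D^kf_u(a_1,\dots,a_k)\cdot(\partial_m+\kappa\,\partial_d)\\
&-\sum_{i=1}^k\big(Da_i\,D^{k-1}f_u(a_1,\dots,\widehat{a_i},\dots,a_k)\big)\cdot\partial_d,
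\end{aligned}\tag{4}
$$
where the derivatives of $f_u$ are evaluated at $m+d$. The part of degree $-1$ is $X_{\Xi_u(a_1,\dots,a_k)}$, where, with everything now evaluated at $m$,
$$\Xi_u(a_1,\dots,a_k)=\kappa D^kf_u(a_1,\dots,a_k)-\sum_iDa_i\,D^{k-1}f_u(a_1,\dots,\widehat{a_i},\dots,a_k).\tag{5}$$

Let $w$ be a non-root vertex of a tree $\tau$. Cut off from the root the branch that contains $w$, and attach the old root, with its other branches, as a child of $w$. Call the result $\tau^w$. Its root is the root of the branch that was cut off.

By the product rule, $Df_\sigma\,f_{\sigma'}$ is the sum of the elementary differentials obtained by attaching $\sigma'$ to each vertex of $\sigma$. For $\tau=[\tau_1,\dots,\tau_k]_u$, this gives
$$\Xi_u(f_{\tau_1},\dots,f_{\tau_k})=\kappa f_\tau-\sum_{w\ne\text{root}}f_{\tau^w}.\tag{6}$$
Let $R_\nu$ be the adjacency matrix of the moves $\tau\to\tau^w$ on the rooted trees with vertex set $\{1,\dots,\nu\}$.

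**Lemma 3** (Athanasiadis [16]). The eigenvalues of $R_\nu$ lie in $\{-1,0,1,\dots,\nu-1\}$.

*Proof.* The counting argument of [16] is recalled. A reversed move chooses any vertex other than the root, deletes the link to its parent, and makes it the parent of the old root.

Along a closed walk of length $j\ge1$, the successive roots form a closed walk in the complete graph. Let $S$ be the set of vertices that it visits. At the end, each non-root vertex of $S$ has as parent the vertex that followed its last visit, and these links form a tree on $S$. Vertices outside $S$ keep their parents. A given closed walk of roots therefore lifts to exactly as many closed walks of trees as there are spanning forests rooted at $S$. This number depends only on $|S|$.

The complete graph on $s\ge1$ vertices has $(s-1)^j+(s-1)(-1)^j$ closed walks of length $j$. Inclusion–exclusion gives $\operatorname{tr}R_\nu^j=\sum_{i=-1}^{\nu-1}\gamma_i\,i^j$ for all $j\ge1$, with $\gamma_i$ independent of $j$. The sequences $(\lambda^j)_{j\ge1}$ for distinct $\lambda\neq0$ are linearly independent, so the claim follows. ∎

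**Lemma 4.** If $\kappa\notin\mathbb N$, then $X_{f_\tau}\in\mathfrak g$ for every tree $\tau$.

*Proof.* Use induction on $\nu=|\tau|$. Assign a value from $\mathcal I$ to each of $1,\dots,\nu$, and consider all rooted trees on these vertices. By the induction hypothesis, (4), (6) and Lemma 2, the algebra $\mathfrak g$ contains
$$\kappa X_{f_\tau}-\sum_{\tau'}(R_\nu)_{\tau\tau'}X_{f_{\tau'}}$$
for each such $\tau$. By Lemma 3, $\kappa$ is not an eigenvalue of $R_\nu$, so this system can be solved for the $X_{f_\tau}$. ∎

### C. Identifiability of Model and State

**Lemma 5.** Let $\kappa\notin\mathbb N$. If a battery has $y\equiv0$ under an exciting input, then every $h_u$ vanishes on $(m_0+V)\cap\Omega$.

*Proof.* Take $\ell=\ell_*$. By Lemma 1, $h_u\in\mathcal S$. By Lemma 4,
$$0=\ell_*\big(X_{f_{\tau_1}}\cdots X_{f_{\tau_k}}h_u\big)=D^kh_u(m_0)\big(f_{\tau_1}(m_0),\dots,f_{\tau_k}(m_0)\big)$$
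for all $k\ge0$ and all trees. Thus the Taylor series of $h_u$ along $m_0+V$ is zero. ∎

The next lemma recovers the initial offset between the cell and the overall composition.

**Lemma 6.** Let $\kappa\notin\mathbb N$, and let a reduced battery satisfy (S2) or (S3). If $\ell_\delta(Wh_u)=0$ for all $W$ and $u$, then $\delta=0$.

*Proof.* Take $\ell=\ell_\delta$, so that $h_u\in\mathcal S$. For a tree $\tau$ with a marked vertex $v$, form $\omega_{\tau,v}(m,d)$ from $h_\tau(m)$ by differentiating the function at $v$ once more, with $d$ as the extra argument.

If $v$ is the root and $\tau=[\tau_1,\dots,\tau_k]_u$, then $\omega_{\tau,v}$ is the degree-one part of $X_{f_{\tau_1}}\cdots X_{f_{\tau_k}}h_u$. It lies in $\mathcal S$ by Lemmas 2 and 4. Since $V=\mathbb R^n$, it follows that $Dh_u(c)\delta=0$ for all $c,u$. This settles case (S2).

Under (S3), every $\omega_{\tau,v}$ lies in $\mathcal S$, by the following induction on $|\tau|$. Let $v$ be a non-root vertex with value $u$, parent $w$ and branches $\tau_1,\dots,\tau_k$. Let $\sigma$ be $\tau$ with $v$ and its descendants removed, so that $\omega_{\sigma,w}\in\mathcal S$. With $a_i=f_{\tau_i}$, the degree-zero part of (4) is
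$$Y=D^kf_u(a_1,\dots,a_k)\cdot\partial_m+\Big(\kappa D^{k+1}f_u(d,a_1,\dots,a_k)-\sum_iDa_i\,D^kf_u(d,a_1,\dots,\widehat{a_i},\dots,a_k)\Big)\cdot\partial_d,$$
and $Y\in\mathfrak g$. By the product rule, $Y\omega_{\sigma,w}$ equals $\kappa\,\omega_{\tau,v}$ plus an integer combination of marked trees with the same vertices and root. The terms marked at the root are already in $\mathcal S$.

Let $\omega$ be the vector of all the remaining marked trees on this vertex set with this root. Then $\kappa\omega+M\omega$ has entries in $\mathcal S$, for a square integer matrix $M$. The eigenvalues of $M$ are algebraic integers, so $-\kappa$ is not among them. Hence $\omega$ has entries in $\mathcal S$.

Thus $\delta$ belongs to the subspace $N$ of vectors $e$ with $\omega_{\tau,v}(m_0,e)=0$ for all $\tau,v$. If $e\in N$, then $D^{k+1}f_u(m_0)(e,f_{\tau_1},\dots,f_{\tau_k})\in N$, because inserting this expression into a marked tree gives another marked tree. Since $V=\mathbb R^n$, Taylor expansion gives $Df_u(c)N\subset N$, and likewise $Dh_u(c)N=0$. So $N$ is silent, and $\delta=0$. ∎

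**Theorem 1.** Let $\kappa\notin\mathbb N$. Suppose that two reduced batteries, of dimensions $n$ and $\tilde n$, have the same voltage on $[0,T]$ under one input satisfying Condition 1. Then $n=\tilde n$, and the batteries are affinely equivalent through a unique map $\Phi$. If Condition 2 also holds, then for all $t\in[0,T]$,
$$\tilde m(t)=\Phi(m(t)),\qquad \tilde c(t)=\Phi(c(t)),\qquad \tilde f(\tilde c(t),I(t))=Lf(c(t),I(t)).\tag{7}$$

*Proof.* Consider the battery on $\Omega\times\tilde\Omega$ with rates $(f(c,u),\tilde f(\tilde c,u))$ and voltage $h(c,u)-\tilde h(\tilde c,u)$. Its voltage vanishes. Its subspace $\mathcal V$ from Property 1 is spanned by the pairs $(f_\tau(m_0),\tilde f_\tau(\tilde m_0))$, so it projects onto both $\mathbb R^n$ and $\mathbb R^{\tilde n}$. By Lemma 5 and Property 1, every point $(c,\tilde c)\in\Omega\times\tilde\Omega$ of $(m_0,\tilde m_0)+\mathcal V$ satisfies
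$$h_u(c)=\tilde h_u(\tilde c),\qquad (f_u(c),\tilde f_u(\tilde c))\in\mathcal V.\tag{8}$$

Let $N=\{v:(v,0)\in\mathcal V\}$. Differentiating (8) along $(v,0)$ gives $Dh_u(c)v=0$ and $Df_u(c)v\in N$. This holds for all $c$ near $m_0$, and hence on $\Omega$. So $N$ is silent and equals $\{0\}$. The same argument applies to the second factor. Therefore $\mathcal V$ is the graph of a linear isomorphism $L$, and (8) is exactly (3) with $\Phi(c)=\tilde m_0+L(c-m_0)$. Any equivalence sends $f_\tau(m_0)$ to $\tilde f_\tau(\tilde m_0)$, so $\Phi$ is unique.

For (7) it suffices to show that $\delta=d_0-L^{-1}\tilde d_0$ is zero. This is immediate under (S1). Otherwise, apply Lemma 1 to the product battery and differentiate at $s=0$. The equivalence intertwines the fields (2) near $(m_0,0)$, so the result is $\ell_\delta(Wh_u)=0$ for all $W,u$. Lemma 6 gives $\delta=0$. ∎

## IV. Resonant Volume Ratios

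At an integer ratio, the system in Lemma 4 is singular for trees with $\kappa+1$ vertices. For example, take $\kappa=1$, $f=(1,c_1)$ and zero initial state. Then $d_2=m_1d_1$ for every flow rate, although the kinetics have no linear conservation law. The next theorem shows that such hidden constraints eventually involve the cell composition alone.

**Theorem 2.** Let $\kappa\in\mathbb N$.

(a) There is a reduced, well-mixed battery with $n\ge1$ and polynomial $f,h$ whose voltage is zero for every input. It cannot be distinguished from the battery with $n=0$ and $h=0$.

(b) There are two reduced, well-mixed batteries, with polynomial rates and the common voltage law $\sum_i\ln(1+c_i)$, that have the same voltage for every input but are not affinely equivalent.

*Proof.* The examples do not depend on the current, so trees carry no values here. Let $r_j$ be the number of unlabelled rooted trees with $j$ vertices.

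*Step 1: the kinetics.* Fix $K\ge1$ and use Butcher's construction [10]. Take one species $c^\tau$ for each tree with $|\tau|\le K$. For $\tau=[\tau_1,\dots,\tau_k]$, let the $\tau$-component of $f$ be $c^{\tau_1}\cdots c^{\tau_k}$, with the empty product equal to $1$. Start from $m_0=c_0=0$.

By induction, $f_\tau(0)$ is a positive multiple of the unit vector $e_\tau$ when $|\tau|\le K$, so $V$ is the whole space. Give $c^\tau,m^\tau,d^\tau$ the weight $|\tau|$. Differentiation along $f_\tau$ then lowers weight by $|\tau|$. The monomials in $c$ of weight $K$ correspond to forests with $K$ vertices, so there are $r_{K+1}$ of them.

It will be shown that, for some $K$, a nonzero polynomial $P(c)$ of weight $K$ vanishes along every trajectory.

*Step 2: sufficient linear conditions.* For all trees $\tau=[\tau_1,\dots,\tau_k]$, define vector fields in $m$ recursively by
$$a_\tau=\Xi(a_{\tau_1},\dots,a_{\tau_k}),\qquad b_\tau=D^kf(a_{\tau_1},\dots,a_{\tau_k}).$$
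Each is a linear combination of fields $f_\sigma$ with $|\sigma|=|\tau|$. Let $\mathcal K$ be the space of polynomials $\varphi(m,d)$ such that
$$\Big(b_{\sigma_1}\cdots b_{\sigma_s}\big[(X_{a_{\tau_1}}\cdots X_{a_{\tau_k}}\varphi)\big|_{d=0}\big]\Big)(0)=0\tag{9}$$
for all $s,k\ge0$ and all trees.

Replacing $\varphi$ by $E\varphi$ multiplies the left side of (9) by $k$, so $E\mathcal K\subset\mathcal K$. To treat $F\varphi$, commute $F$ to the left and apply (4). For $S\subset\{1,\dots,k\}$, let $\tau_S$ be the tree with branches $\tau_i$, $i\in S$, and let $\varphi_S=\big(\prod_{i\notin S}X_{a_{\tau_i}}\big)\varphi$. Then
$$(X_{a_{\tau_1}}\cdots X_{a_{\tau_k}}F\varphi)\big|_{d=0}=\sum_S\Big(b_{\tau_S}\big[\varphi_S|_{d=0}\big]+(X_{a_{\tau_S}}\varphi_S)\big|_{d=0}\Big).$$
Hence $F\mathcal K\subset\mathcal K$.

The elements of $\mathcal K$ of weight at most $K$ thus form a finite-dimensional space that is invariant under $E$ and $F$. They all vanish at the origin. Their values along any trajectory solve a homogeneous linear differential equation with zero initial data, and so remain zero.

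It therefore suffices to find $P\ne0$ with $P(m+d)\in\mathcal K$. For $P$ of weight $K$, condition (9) is automatic unless the trees in it have $K$ vertices in total.

*Step 3: the resonance removes conditions.* By (6) and multilinearity, each $a_\tau$ with $|\tau|=\kappa+1$ is a combination of fields $\kappa f_\sigma-\sum_wf_{\sigma^w}$ with $|\sigma|=\kappa+1$. The sum over $w$ has $\kappa$ terms, so the coefficients of each such field add up to zero. The $r_{\kappa+1}$ fields $a_\tau$ thus lie in a space of dimension at most $r_{\kappa+1}-1$. One of them, say $a_{\tau^*}$, is a linear combination of the others.

Call a tree *admissible* if no vertex, together with all its descendants, forms a copy of $\tau^*$. By multilinearity and induction on size, each $a_\tau$ is a combination of fields $a_{\tau'}$ with $\tau'$ admissible and $|\tau'|=|\tau|$. Consequently each $b_\sigma$ is a combination of fields $b_{\sigma'}$ of the same size, where $\sigma'$ has admissible branches. Only these trees need be used in (9).

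Let $A(\zeta)$ and $B(\zeta)$ be the generating functions of the admissible trees and of the trees with admissible branches. Then
$$B(\zeta)=A(\zeta)+\zeta^{\kappa+1},\qquad B(\zeta)=\zeta\exp\sum_{j\ge1}\frac{A(\zeta^j)}j.\tag{10}$$
In (9), the $\tau_i$ form a multiset and the $\sigma_i$ form a sequence. The number of conditions on $P$ is therefore at most the coefficient $\beta_K$ of $\zeta^K$ in
$$\frac{B(\zeta)}{\zeta}\cdot\frac1{1-B(\zeta)}.$$

*Step 4: counting.* The series $\sum r_j\zeta^j$ has radius of convergence $\rho\in(0,1)$, and its sum at $\rho$ is $1$ [18, Sec. VII.5]. The tree $[\tau^*]$ is not counted by $B$, so $B(\rho)<1$. By (10), on $[0,\rho]$,
$$Be^{-B}=\zeta\exp\Big(-\zeta^{\kappa+1}+\sum_{j\ge2}\frac{A(\zeta^j)}j\Big).$$
The right side is analytic for $|\zeta|<\sqrt\rho$. The map $B\mapsto Be^{-B}$ has nonzero derivative at $B(\rho)<1$. Hence $B$ continues analytically through $\rho$.

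By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence [18, Thm. IV.6]. So the radius of $B$ exceeds $\rho$, and $B(\rho_1)<1$ for some $\rho_1>\rho$. Thus $\beta_K=O(\rho_1^{-K})$, whereas $\limsup r_{K+1}^{1/K}=1/\rho$. For some $K$ one has $\beta_K<r_{K+1}$, and the required $P\neq0$ exists.

*Step 5: the examples.* The battery $(f,P)$ has zero voltage. Since $P$ is not constant, its reduced form has positive dimension. This proves (a).

For (b), use $\Omega=(-1,\infty)^n$, the stated voltage law, and the rates $f$ and $\tilde f=f+P\,e$, with $e\ne0$ a fixed vector. The trajectories of $f$ are nonnegative, by induction on $|\tau|$, so they stay in $\Omega$. Since $P$ vanishes on them, they are also the trajectories of $\tilde f$, and the voltages agree.

Because $P$ has weight $K$, one has $\tilde f_\tau(0)=f_\tau(0)$ for $|\tau|\le K$. The voltage law satisfies (S2), so both batteries are reduced. An equivalence would fix $0$ and every $e_\tau$, and would therefore be the identity. This is impossible, since $\tilde f\ne f$. ∎

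## V. Observer Design

Consider a class of batteries on a common $\Omega$, with $f,h,m_0,c_0$ jointly analytic in their arguments and in a parameter $\theta$ from an open subset of $\mathbb R^p$. Let $\Theta$ be a compact set of parameters whose batteries are reduced and have solutions on $[0,T]$. If (S1) is invoked, it is required on the whole open parameter set. The next condition says that $\theta$ contains no redundant affine coordinates. It can be checked without solving (1).

**Condition 3.** (G1) No two distinct members of $\Theta$ are affinely equivalent with $\Phi(c_0)=\tilde c_0$.

(G2) At no $\theta\in\Theta$ is there a direction $\vartheta\ne0$ and an affine map $\xi(c)=\Lambda c+b$ with
$$\partial_\vartheta f=\Lambda f-Df\,\xi,\quad \partial_\vartheta h=-Dh\,\xi,\quad \partial_\vartheta m_0=\xi(m_0),\quad\partial_\vartheta c_0=\xi(c_0).\tag{11}$$

Given voltage samples $y_j$ at times $t_j$, the observer selects
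$$\hat\theta\in\arg\min_{\theta'\in\Theta}\ \max_j|y_{\theta'}(t_j)-y_j|\tag{12}$$
and integrates (1) with this parameter.

**Theorem 3.** Let $\kappa\notin\mathbb N$ and let Conditions 1–3 hold. There are finitely many times $t_j\in[0,T]$ and a constant $C$ with the following property. If $\theta\in\Theta$ and $|y_j-y_\theta(t_j)|\le\eta$ for all $j$, then $\|\hat\theta-\theta\|\le C\eta$. The errors in $m(t)$, $c(t)$ and $f(c(t),I(t))$ are also at most $C\eta$ on $[0,T]$.

*Proof.* The map $\theta\mapsto y_\theta\in C[0,T]$ is $C^1$ near $\Theta$. It is injective on $\Theta$ by Theorem 1 and (G1). Its derivative is also injective, as follows.

Suppose that $\partial_\vartheta y_\theta\equiv0$. The sensitivity equations form a battery on $\Omega\times\mathbb R^n$, with cell composition $(c,e)$, rates $(f,\,Df\,e+\partial_\vartheta f)$ and voltage $Dh\,e+\partial_\vartheta h$. By Lemma 5, this voltage vanishes on the affine subspace of Property 1 through $(m_0,\partial_\vartheta m_0)$. That subspace projects onto the first factor. As in Theorem 1, its directions of the form $(0,v)$ give a silent subspace, so they are zero. It is therefore the graph of an affine map $\xi$, and the first three identities in (11) hold.

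The fourth identity is immediate under (S1). Otherwise put $\delta=\partial_\vartheta c_0-\xi(c_0)$ and replace $e$ by $e-\xi(c)$. The sensitivity battery becomes the variational equation of (1), with initial perturbation $(0,\delta)$ in the coordinates $(m,d)$. Lemma 1 gives $s\,\delta\cdot\partial_d(Wh_u)(m_0,sd_0)=0$ on $[0,1]$. Dividing by $s$ and letting $s\to0$, Lemma 6 gives $\delta=0$. So (11) holds, and $\vartheta=0$ by (G2).

The rest is a standard compactness argument. The quotients $(y_\theta-y_{\theta'})/\|\theta-\theta'\|$, for distinct $\theta,\theta'\in\Theta$, have compact closure in $C[0,T]$. This closure consists of such quotients and of derivatives along unit vectors, so it does not contain zero. Each of its elements is nonzero at some time, and a finite subcover gives times $t_j$ and a constant $C_0$ with
$$\|\theta-\theta'\|\le C_0\max_j|y_\theta(t_j)-y_{\theta'}(t_j)|.$$
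By (12), the maximum is at most $2\eta$ when $\theta'=\hat\theta$. The other bounds follow because the solutions depend on $\theta\in\Theta$ in a Lipschitz way. ∎

## VI. Application to Nernstian Batteries and DRFBs

Thermodynamics removes most of the affine freedom. Call a voltage law *Nernstian* if
$$h(c,u)=\sum_i\lambda_i\ln\mu_i(c)+g(c,u).\tag{13}$$
Here the sum is finite, the $\lambda_i$ are nonzero constants, and the concentrations $\mu_i$ are nonconstant affine functions, positive on $\Omega$, with distinct zero hyperplanes. The term $g(\cdot,u)$ is analytic on all of $\mathbb R^n$. It represents unknown activity corrections and overpotentials.

**Corollary 1.** Under the hypotheses of Theorem 1, let both voltage laws be Nernstian. Then, after relabelling, $\tilde\lambda_i=\lambda_i$, and $\tilde\mu_i\circ\Phi$ is a positive multiple of $\mu_i$. Under Condition 2, every ratio $\mu_i(c(t))/\mu_i(c(0))$ is therefore determined by the record, up to relabelling.

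*Proof.* Differentiate $\tilde h_u\circ\Phi=h_u$. The rational function $\sum\lambda_iD\mu_i/\mu_i-\sum\tilde\lambda_jD(\tilde\mu_j\circ\Phi)/(\tilde\mu_j\circ\Phi)$ agrees on an open set with a function analytic on $\mathbb R^n$. After clearing denominators, this identity holds everywhere. Evaluating it at a generic point of each hyperplane shows that the poles must cancel in pairs, with equal coefficients. ∎

The DRFB model of [1], with crossover $Q_x$ a function of the cell charge state, is (1) with $n=1$, $\Omega=(0,1)$, $m=SOC$, $c=SOC_{\rm cell}$, and
$$f=-\frac{Q_x+I/\mathcal F}{\bar c\,V_{\rm res}},\qquad q=\frac Q{\epsilon V_{\rm cell}},\qquad 1+\kappa=\frac{V_{\rm res}}{\epsilon V_{\rm cell}}.$$
Here $\bar c$ is the initial vanadium concentration, $\mathcal F$ is Faraday's constant and $\epsilon$ is the porosity. The tabulated values in [1] give $\kappa\approx27.96$.

Let $h=\lambda\ln\frac c{1-c}+g$, with $\lambda>0$ and $g$ as in (13). Then (S2) holds, and the battery is reduced whenever $Q_x(m_0)\neq0$ at open circuit. By Corollary 1, $\Phi$ fixes $0$ and $1$, so it is the identity. Thus one self-discharge record under (E1) determines both charge states, the analytic function $Q_x$ and the open-circuit voltage curve exactly.

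Suppose further that $\lambda$ is fixed and that $\theta$ lists the initial state and the coefficients of polynomials $Q_x$ and $g$. Then (G1) holds by the preceding paragraph. In (11), the poles of $Dh$ force $\xi(0)=\xi(1)=0$, so $\xi=0$ and $\vartheta=0$. Hence (G2) holds and Theorem 3 applies.

Without a known voltage law, some variation of the input is necessary. Take $n=1$, constant $q$ and $I$, a well-mixed start, and any analytic rate $\tilde f$ with $\tilde f(\tilde m_0)\neq0$. The resulting $\tilde c(t)$ is locally invertible, so the local law $\tilde h=y\circ\tilde c^{-1}$ reproduces the record of any other battery on a short interval.

## VII. Concluding Remarks

For reduced analytic two-compartment models, modulating the flow rate identifies the production rates and the voltage law up to an affine map, in every dimension, if and only if the volume ratio is not an integer. Under Condition 2, the same record identifies the state trajectory at every non-integer ratio.

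These results are structural, and no experiment is reported. They assume that reactions occur in the cell and that the separator has no internal state. The constant in Theorem 3 is not quantified and may be large. The examples in Theorem 2 come from a dimension count and are not proposed as realistic chemistries. It remains open whether Condition 2 can be dropped when $\kappa$ is an irrational algebraic integer.
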